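# Mixing Mixed-Integer Inequalities with Divisible Capacities or Two Arbitrary Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Günlük and Pochet described the convex hull of the mixing set $\{(s,y)\in\mathbb R_+\times\mathbb Z^m : s+B_iy_i\ge\pi_i,\ i=1,\dots,m\}$ when all capacities $B_i$ are equal. We give linear descriptions, in the original variables, for two more general cases.

For divisible capacities, with any number of distinct values, we list all facets. Each comes from a family of disjoint periodic subsets of the real line. We determine the largest possible number of facets, which is a binomial sum of Catalan numbers. We also find a most violated facet in $O(m^2)$ arithmetic operations.

For rational data with two capacities, not necessarily divisible, we give a complete but possibly redundant description. Its inequalities come from node-disjoint cycles in a toroidal grid.

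**Keywords:** mixed integer programming, mixing set, divisible capacities, facets, separation.

## 1 Introduction.

Many cutting planes for mixed-integer programs are found by isolating a simple set whose convex hull is understood, and applying its facets to relaxations of the problem at hand. For one constraint, this approach leads to the mixed-integer rounding (MIR) inequality (see Nemhauser and Wolsey [12]). For several constraints that share a continuous term, it leads to the *mixing set*

$$Q=\big\{(s,y)\in\mathbb R_+\times\mathbb Z^m \;:\; s+B_iy_i\ge\pi_i \ \text{ for } i\in\mathcal I=\{1,\dots,m\}\big\}. \tag{1}$$

The numbers $B_i>0$ are called *capacities*. When they are all equal, Günlük and Pochet [8, Theorem 4.5] showed that two families of mixed MIR inequalities describe $conv(Q)$. Closely related results for lot-sizing are due to Pochet and Wolsey [13].

For arbitrary capacities, linear optimization over $Q$ is NP-hard (see Eisenbrand and Rothvoß [6]). Later work has therefore concentrated on two special cases.

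In the first case the capacities are *divisible*: of any two, one is an integer multiple of the other. Zhao and de Farias [17] found the extreme points and rays and a polynomial optimization algorithm, and they pointed out the difficulty of obtaining an inequality description. Conforti, Di Summa and Wolsey [2] and Conforti and Zambelli [3] gave compact extended formulations, which allow separation by linear programming. In the original variables, the closest result to ours is that of Constantino, Miller and Van Vyve [4]. They describe the convex hull for *two* divisible capacities and separate over it in $O(m\log m)$ time. To our knowledge, no explicit description was known for three or more.

In the second case there are two capacities that need not be divisible. The article [18] gives all facets for integer capacities when $s$ is free in sign. The bound $s\ge0$ changes the problem, since it acts as a further row whose capacity is a common multiple of the other two. Non-divisible pairs are also the subject of a manuscript of de Farias and Zhao [7], which we have not consulted. We know of no explicit description of $conv(Q)$ in this case.

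Our objective is to describe $conv(Q)$ in both cases. The results are as follows.

* For divisible capacities and arbitrary real $\pi$, an explicit finite family of inequalities consists exactly of the facets of $conv(Q)$ (Theorem 4.4). We determine the maximum number of facets (Theorem 4.5) and give an $O(m^2)$ separation algorithm (Proposition 4.6).
* For rational capacities, the underlying procedure yields $conv(Q)$ for every $\pi$ if and only if the capacities are divisible (Proposition 5.1).
* For rational data with two arbitrary capacities, a second family of inequalities describes $conv(Q)$ (Theorem 6.1).

These inequalities apply in the general setting of [8]. Suppose that every point $x$ of a mixed-integer region satisfies the base inequalities $f^i(x)+B_ig^i(x)\ge\pi_i$, with $g^i(x)\in\mathbb Z$ and $0\le f^i(x)\le\bar f(x)$. Then $(\bar f(x),g(x))\in Q$, so any inequality valid for $Q$ gives one valid for the region.

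Section 2 presents the procedure and Section 3 illustrates it. Section 4 proves the results for divisible capacities, and Section 5 examines the assumptions. Section 6 treats two arbitrary capacities.

## 2 A Periodic Mixing Procedure.

Call a set $A\subseteq\mathbb R$ *$B$-periodic* if $A+B=A$ and $A\cap(0,B]$ is a finite union of intervals. For such a set, define the signed integral
$$\mu_A(x)=\int_0^x \mathbf 1_A(t)\,dt .$$
This function is nondecreasing, and $\mu_A(x+kB)=\mu_A(x)+k\mu_A(B)$ for $k\in\mathbb Z$.

**Theorem 2.1** *Let the capacities be arbitrary. Let $A_1,\dots,A_m$ be pairwise disjoint sets such that $A_i$ is $B_i$-periodic, and write $\mu_i=\mu_{A_i}$ and $\delta_i=\mu_i(B_i)$. Then*
$$s\ \ge\ \sum_{i\in\mathcal I}\big(\mu_i(\pi_i)-\delta_iy_i\big) \tag{2}$$
*is valid for $Q$.*

**Proof.** Let $(s,y)\in Q$. The sets are disjoint and $s\ge0$, so $s\ge\sum_i\mu_i(s)$. Moreover, $\mu_i(s)\ge\mu_i(\pi_i-B_iy_i)=\mu_i(\pi_i)-\delta_iy_i$. ∎

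We next select finitely many of these inequalities. For the rest of this section and in Section 4, the capacities are divisible and are numbered so that $B_i/B_{i+1}\in\mathbb Z$. Equal capacities may be placed in any fixed order. We put $\pi_0=0$ and $B_0=B_1$.

For $x\in\mathbb R$ and $i\in\mathcal I$, define
$$\kappa_i(x)=\Big\lfloor\frac{\pi_i-x}{B_i}\Big\rfloor,\qquad \rho_i(x)=\pi_i-x-B_i\kappa_i(x)\in[0,B_i).$$
Thus $\rho_i(x)$ is the distance from $x$ up to the next point of $\pi_i+B_i\mathbb Z$.

Given a vector $d$ with $0\le d_i\le B_i$, let $W_0=\mathbb R$ and define
$$W_i=(\pi_i-d_i,\pi_i]+B_i\mathbb Z=\{x:\rho_i(x)<d_i\}\quad(i\ge1),\qquad A_i=W_i\setminus\bigcup_{k>i}W_k\quad(i\ge0). \tag{3}$$
The sets $A_0,\dots,A_m$ partition $\mathbb R$. By divisibility, $A_i$ is $B_i$-periodic. Hence $A_1,\dots,A_m$ give an inequality (2), which we call the *inequality of $d$*.

One can think of painting $W_0,W_1,\dots,W_m$ in turn, so that $A_i$ is the set where colour $i$ remains visible. Read from right to left, this is a rate-monotonic schedule in the sense of Liu and Layland [9]. A connection between mixing sets and fixed-priority scheduling was established by Deppert and Jansen [5].

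Let $E_i$ be the set of $j\le i$ such that the point $\pi_j$ has colour $j$ just after $W_i$ is painted. Formally, $E_0=\{0\}$ and
$$E_i=\{j\in E_{i-1}:\rho_i(\pi_j)\ge d_i\}\ \cup\ \begin{cases}\{i\}&\text{if } d_i>0,\\ \emptyset&\text{if } d_i=0.\end{cases} \tag{4}$$
We call $d$ *admissible* if
$$d_i\in\{0,B_i\}\cup\{\rho_i(\pi_j):j\in E_{i-1}\}\qquad\text{for all } i\in\mathcal I. \tag{5}$$
Admissible vectors are generated by choosing $d_1,d_2,\dots$ in turn, with no further condition to check. The vector $d=0$ gives $s\ge0$.

## 3 Examples.

### 3.1 Equal Capacities.

Let $B_i=B$ for all $i$, and put $\tau_i=\lceil\pi_i/B\rceil$ and $\gamma_i=\pi_i-(\tau_i-1)B$. Choose some of the rows, numbered $1,\dots,n$ so that $0=\gamma_0\le\gamma_1\le\dots\le\gamma_n$. Take $A_i=(\gamma_{i-1},\gamma_i]+B\mathbb Z$ for these rows and $A_i=\emptyset$ for the others. Then (2) becomes
$$s\ge\sum_{i=1}^n(\gamma_i-\gamma_{i-1})(\tau_i-y_i).$$
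Adding $(\gamma_n,B]+B\mathbb Z$ to $A_1$ adds the term $(B-\gamma_n)(\tau_1-y_1-1)$ to the right-hand side. These are the two families of [8].

### 3.2 Three Divisible Capacities.

**Example 3.1** Consider the rows
$$s+20y_1\ge13,\qquad s+10y_2\ge7,\qquad s+5y_3\ge4 .$$
The vector $d=(\rho_1(0),\rho_2(13),\rho_3(7))=(13,4,2)$ is admissible. It gives
$$A_3=(2,4]+5\mathbb Z,\qquad A_2=(4,7]+10\mathbb Z,\qquad A_1=\big((0,2]\cup(9,12]\big)+20\mathbb Z,$$
and the inequality
$$s\ge5(1-y_1)+3(1-y_2)+2(1-y_3).$$
It is tight at the affinely independent points $(0;1,1,1)$, $(14;0,0,-2)$, $(17;0,-1,-2)$ and $(19;0,-1,-3)$ of $Q$.

The admissible vectors $(13,4,1)$, $(13,7,2)$ and $(13,4,4)$ replace the coefficients $(5,3,2)$ by $(8,3,1)$, $(1,5,2)$ and $(1,1,4)$, respectively. The vector $(13,7,4)$ gives $(1,1,4)$ again, so different vectors can produce the same inequality.

## 4 The Strength of the Procedure for Divisible Capacities.

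The main result of this section is Theorem 4.4. We prepare for it in Subsection 4.1 by constructing points at which the inequality of $d$ is tight. Subsection 4.2 shows that convex combinations of such points reach every $\bar y\in\mathbb R^m$. Subsection 4.3 turns this argument into a separation algorithm.

### 4.1 Tight Points.

With an integer vector $(y_1,\dots,y_n)$, $n\le m$, we associate the numbers
$$x_0=0,\qquad x_i=\max\{x_{i-1},\ \pi_i-B_iy_i\},\qquad e_i=y_i-\kappa_i(x_{i-1}).$$
For $n=m$, the point $(x_m,y)$ belongs to $Q$. Note that
$$\pi_i-B_iy_i=x_{i-1}+\rho_i(x_{i-1})-e_iB_i .$$
Therefore $x_i=x_{i-1}$ if $e_i\ge1$, and $x_i=\pi_i-B_iy_i$ if $e_i\le0$.

We say that $(y_1,\dots,y_n)$ is *compatible* with $d$ if, for each $i\le n$, at least one of the following holds:

* (a) $e_i=1$ and $\rho_i(x_{i-1})\ge d_i$;
* (b) $e_i=0$ and $\rho_i(x_{i-1})\le d_i$;
* (c) $e_i\ge1$ and $d_i=0$;
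* (d) $e_i\le0$ and $d_i=B_i$.

This property, like the set $E_n$, depends only on $d_1,\dots,d_n$. The empty vector is compatible.

**Lemma 4.1** *If $y\in\mathbb Z^m$ is compatible with $d$, then $(x_m,y)$ satisfies the inequality of $d$ with equality.*

**Proof.** We first show that, for $i\in\mathcal I$,
$$(x_{i-1},x_i]\subseteq W_i\qquad\text{and}\qquad(\pi_i-B_iy_i,\,x_i]\cap W_i=\emptyset. \tag{6}$$
In cases (a) and (c), the first interval is empty. In case (a), every $t$ in the second interval has $\rho_i(t)\ge\rho_i(x_{i-1})\ge d_i$, and in case (c) we have $W_i=\emptyset$.

In cases (b) and (d), the second interval is empty. In case (b), every $t$ in the first interval has $\rho_i(t)<\rho_i(x_{i-1})\le d_i$, and in case (d) we have $W_i=\mathbb R$. This proves (6).

By (6), for $0\le i\le m$ the interval $(x_i,x_m]$ lies in $\bigcup_{k>i}W_k$, so it misses $A_i$. For $i=0$ this gives $x_m=\sum_{i\in\mathcal I}\mu_i(x_m)$. For $i\ge1$, together with the second part of (6), it gives
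$$\mu_i(x_m)=\mu_i(x_i)=\mu_i(\pi_i-B_iy_i)=\mu_i(\pi_i)-\delta_iy_i .$$
Summing over $i\in\mathcal I$ proves the lemma. ∎

**Lemma 4.2** *Let $0\le i\le m$, and let $d_1,\dots,d_i$ satisfy (5).*

*(i) Every compatible vector of length $i$ has $x_i\equiv\pi_j \pmod{B_i}$ for some $j\in E_i$.*

*(ii) For every $j\in E_i$, some compatible vector of length $i$ has $x_i\equiv\pi_j\pmod{B_i}$.*

*(iii) The compatible vectors of length $i$ affinely span $\mathbb R^i$.*

**Proof.** We use induction, the case $i=0$ being trivial. Since $B_i$ divides $B_{i-1}$, the congruence $x_{i-1}\equiv\pi_j\pmod{B_{i-1}}$ also holds modulo $B_i$, and it implies $\rho_i(x_{i-1})=\rho_i(\pi_j)$.

For (i), choose $j\in E_{i-1}$ with $x_{i-1}\equiv\pi_j \pmod{B_{i-1}}$. In cases (a) and (c), we have $x_i=x_{i-1}$ and $\rho_i(\pi_j)\ge d_i$, so $j\in E_i$ will do. The same is true in case (b) with $d_i=0$, because then $\rho_i(x_{i-1})=0$. In all remaining cases, $d_i>0$ and $e_i\le0$. Then $i\in E_i$ and $x_i\equiv\pi_i\pmod{B_i}$.

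For (iii), every compatible vector of length $i-1$ has a compatible extension, by (a) or (b). At least one of them has two:

* If $d_i=0$, any vector can be extended with $e_i=1$ and with $e_i=2$.
* If $d_i=B_i$, any vector can be extended with $e_i=0$ and with $e_i=-1$.
* If $d_i=\rho_i(\pi_j)$ with $j\in E_{i-1}$, the vector supplied by (ii) for $i-1$ and $j$ can be extended with $e_i=0$ and with $e_i=1$.

Thus the affine hull of the compatible vectors of length $i$ projects onto $\mathbb R^{i-1}$ and contains a line parallel to the last axis. It is therefore $\mathbb R^i$.

For (ii) with $j<i$, we have $j\in E_{i-1}$ and $\rho_i(\pi_j)\ge d_i$. Extend the vector supplied for $i-1$ and $j$ using (a). For $j=i$ we have $d_i>0$, and the list above contains a compatible extension with $e_i=0$. It has $x_i\equiv\pi_i\pmod{B_i}$. ∎

### 4.2 The Convex Hull.

**Lemma 4.3** *For every $\bar y\in\mathbb R^m$ there is an admissible $d$ such that $\bar y$ is a convex combination of at most $m+1$ vectors compatible with $d$.*

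**Proof.** We start with the empty vector, with weight one, and add one coordinate at a time. Suppose that $d_1,\dots,d_{i-1}$ satisfy (5) and that
$$(\bar y_1,\dots,\bar y_{i-1})=\sum_{l=1}^n\lambda_ly^l$$
is a convex combination of $n\le i$ compatible vectors, with positive weights. Let $x^l$ be the number $x_{i-1}$ associated with $y^l$. Number the vectors so that $\rho_i(x^1)\ge\dots\ge\rho_i(x^n)$, and define
$$\theta=\bar y_i-\sum_{l=1}^n\lambda_l\kappa_i(x^l),\qquad\sigma=\theta-\lfloor\theta\rfloor,\qquad h=\min\{l:\lambda_1+\dots+\lambda_l>\sigma\}.$$

Extend $y^l$ with $e_i=\lfloor\theta\rfloor+1$ if $l<h$, and with $e_i=\lfloor\theta\rfloor$ if $l>h$. Extend $y^h$ in both ways. Its first copy, with $e_i=\lfloor\theta\rfloor+1$, receives weight $\sigma-\sum_{l<h}\lambda_l$ and is discarded if this weight is zero. Its second copy receives the rest of $\lambda_h$.

There are now at most $i+1$ vectors. The weighted average of their values $e_i$ is $\theta$, so the weighted average of their $i$th coordinates is $\bar y_i$. Finally, set
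$$d_i=\begin{cases}0&\text{if }\theta\ge1,\\ \rho_i(x^h)&\text{if }0\le\theta<1,\\ B_i&\text{if }\theta<0.\end{cases}$$
All extensions satisfy (c) in the first case, (a) or (b) in the second, and (d) in the third. By Lemma 4.2(i), $\rho_i(x^h)=\rho_i(\pi_j)$ for some $j\in E_{i-1}$. Hence $d_i$ satisfies (5). ∎

**Theorem 4.4** *Let the capacities be divisible and let $\pi\in\mathbb R^m$. Then*
$$conv(Q)=\Big\{(s,y)\in\mathbb R^{m+1}\;:\;s\ge\sum_{i\in\mathcal I}\big(\mu_i(\pi_i)-\delta_iy_i\big)\ \text{ for every admissible } d\Big\},$$
*where $\mu_i$ and $\delta_i$ are those of the sets (3). An inequality defines a facet of $conv(Q)$ if and only if it is a positive multiple of one of these.*

**Proof.** The inequalities are valid by Theorem 2.1. Conversely, let $(\bar s,\bar y)$ satisfy all of them. Take $d$ and the representation $\bar y=\sum_l\lambda_ly^l$ from Lemma 4.3. Put $\hat s=\sum_l\lambda_lx^l_m$, where $x_m^l$ is the number $x_m$ associated with $y^l$.

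Then $(\hat s,\bar y)\in conv(Q)$. By Lemma 4.1, this point satisfies the inequality of $d$ with equality, so $\bar s\ge\hat s$. Increasing $s$ preserves membership in $Q$, and therefore $(\bar s,\bar y)\in conv(Q)$.

The description is finite and $conv(Q)$ is full-dimensional, so every facet occurs in it. For any admissible $d$, Lemmas 4.1 and 4.2(iii) give $m+1$ affinely independent points of $Q$ at which the inequality of $d$ is tight. Hence that inequality defines a facet. ∎

With equal capacities, the description in [8] has at most $2^{m+1}-1$ inequalities. The next result gives the sharp bound for divisible capacities. Let $c_k=\frac1{k+1}\binom{2k}{k}$ be the $k$th Catalan number.

**Theorem 4.5** *For divisible capacities, the number of facets of $conv(Q)$ is at most*
$$N(m)=\sum_{k=0}^m\binom{m+1}{k+1}c_k .$$
*For every $m\ge1$, this bound is attained.*

**Proof.** See the Appendix. ∎

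The first values are $3,8,23,74$. Since $c_k\le4^k$, we have $N(m)<5^{m+1}/4$.

### 4.3 Computing a Most Violated Facet.

We count arithmetic operations, comparisons and roundings at unit cost. Violation is measured with the coefficient of $s$ equal to one.

**Proposition 4.6** *Let the capacities be divisible. Given $(\bar s,\bar y)$, one can decide in $O(m^2)$ operations whether it belongs to $conv(Q)$ and, if it does not, compute a most violated facet inequality.*

**Proof.** Run the construction of Lemma 4.3, storing only the numbers $x^l$ and $\lambda_l$. A full sort is unnecessary: we need only the vector in position $h$ and the sets of vectors before and after it. This weighted selection takes $O(m)$ operations by repeated linear-time median finding [1]. So $d$ and $\hat s$ are found in $O(m^2)$ operations.

Since $(\hat s,\bar y)\in conv(Q)$, the right-hand side of every facet inequality is at most $\hat s$ at $\bar y$. The inequality of $d$ attains this value. Hence $(\bar s,\bar y)\in conv(Q)$ exactly when $\bar s\ge\hat s$, and otherwise the inequality of $d$ is a most violated one.

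It remains to compute its coefficients. Let
$$F_i=\mathbb R\setminus\bigcup_{k>i}W_k,\qquad \nu_i=\mu_{F_i}.$$
Then $A_i=F_i\cap W_i$, $\nu_m(x)=x$ and $\nu_{i-1}=\nu_i-\mu_i$. As $F_i$ is $B_i$-periodic,
$$\begin{aligned}\delta_i&=\nu_i(\pi_i)-\nu_i(\pi_i-d_i),\\ \mu_i(\pi_i)-\mu_i(x)&=\kappa_i(x)\,\delta_i+\min\big\{\delta_i,\ \nu_i(\pi_i)-\kappa_i(x)\nu_i(B_i)-\nu_i(x)\big\}.\end{aligned} \tag{7}$$
To see the second formula, put $x^+=\pi_i-B_i\kappa_i(x)$. The first term is $\mu_i(\pi_i)-\mu_i(x^+)$. The minimum is the measure of $F_i\cap(\max\{x,x^+-d_i\},x^+]$, which equals $\mu_i(x^+)-\mu_i(x)$.

Taking $x=0$ in (7) gives $\mu_i(\pi_i)$. We can therefore maintain the values of $\nu_i$ at the $3m+1$ points $0$, $B_j$, $\pi_j$ and $\pi_j-d_j$ as $i$ decreases from $m$ to $1$. Each step takes $O(m)$ operations. ∎

For two divisible capacities, the algorithm of [4] is faster. Our bound holds for any number of distinct capacities.

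## 5 Variations and Limits.

Theorem 2.1 does not require divisibility, so one may ask whether the inequalities (2) suffice for other capacities.

**Proposition 5.1** *Let $B_1,\dots,B_m$ be rational. The inequalities (2) describe $conv(Q)$ for every $\pi$ if and only if the capacities are divisible.*

**Proof.** Sufficiency follows from Theorem 4.4. If the capacities are not divisible, we may renumber and scale so that $B_1=p$ and $B_2=q$ are coprime integers, both at least $2$. Let $\pi_1=1$ and $\pi_i=0$ for $i\ge2$. Consider the point with $\bar s=1$, $\bar y_2=-1/q$ and all other $\bar y_i=0$.

At this point, the right-hand side of (2) is $\mu_1(1)+\delta_2/q$. If $t\in A_1$, then disjointness and periodicity force $A_2$ to avoid $t+p\mathbb Z+q\mathbb Z=t+\mathbb Z$. Hence $\delta_2\le q(1-\mu_1(1))$, and (2) holds.

The point satisfies the first two rows with equality. Any point of $Q$ that does so has $s\equiv1\pmod p$, $s\equiv0\pmod q$ and $s\ge0$, and thus $s\ge q>1$. So $(\bar s,\bar y)\notin conv(Q)$. ∎

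We next consider lower bounds on the integer variables. For equal capacities, adding $y\ge0$ creates no further facets beyond these bounds [8]. This property does not extend to divisible capacities.

**Example 5.2** Take the rows $s+2y_1\ge2$ and $s+y_2\ge1$. The point $(1;\tfrac12,0)$ is nonnegative and is the midpoint of the points $(0;1,1)$ and $(2;0,-1)$ of $Q$. It violates $s+y_1+y_2\ge2$. That inequality is valid for $Q\cap\{y\ge0\}$, as one checks separately for $s<1$, $1\le s<2$ and $s\ge2$.

## 6 Mixing Two Arbitrary Capacities.

By Proposition 5.1, two non-divisible capacities require new inequalities. Let $\mathcal I$ be partitioned into nonempty sets $I_p$ and $I_q$, with $B_i=p$ on $I_p$ and $B_i=q$ on $I_q$. We assume that $p$, $q$ and all $\pi_i$ are integers. Rational data can be scaled to this form.

Let $D$ be the directed toroidal grid with nodes $(u,v)\in\{1,\dots,p\}\times\{1,\dots,q\}$. Each node has a *horizontal* arc to $(u+1,v)$ and a *vertical* arc to $(u,v+1)$, with coordinates read modulo $p$ and $q$.

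A *packing* is a possibly empty collection of node-disjoint directed cycles of $D$. For a packing, let $U$ be the set of $u$ such that it uses the vertical arc entering $(u,1)$. Let $V$ be the set of $v$ such that it uses the horizontal arc entering $(1,v)$.

For $x\in\mathbb Z$, $1\le u\le p$ and $1\le v\le q$, define
$$\phi_u(x)=\Big\lceil\frac{x-u+1}{p}\Big\rceil,\qquad\psi_v(x)=\Big\lceil\frac{x-v+1}{q}\Big\rceil .$$
For $x\ge0$, $\phi_u(x)$ counts the integers in $[1,x]$ that are congruent to $u$ modulo $p$, and similarly for $\psi_v(x)$.

**Theorem 6.1** *For two capacities $p,q$ and integer data, $conv(Q)$ is described by the inequalities*
$$s\ \ge\ \sum_{u\in U}\big(\phi_u(\pi_{i(u)})-y_{i(u)}\big)+\sum_{v\in V}\big(\psi_v(\pi_{j(v)})-y_{j(v)}\big), \tag{8}$$
*taken over all packings and all maps $i:U\to I_p$ and $j:V\to I_q$.*

The proof uses two classical devices. One is an extremal Lipschitz extension, as in McShane [10]. The other is the passage from height functions to flows, familiar from lozenge tilings (see Thurston [16]).

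**Proof.** *Validity.* Let $(s,y)\in Q$ and $x=\lfloor s\rfloor$. Lift the packing periodically to $\mathbb Z^2$. This gives node-disjoint infinite paths that move right or up.

Consider the lifted arcs $(t,0)\to(t,1)$ and $(0,t)\to(1,t)$ with $1\le t\le x$ that these paths use. There are $\sum_{u\in U}\phi_u(x)+\sum_{v\in V}\psi_v(x)$ of them. Each enters the quadrant $\{u,v\ge1\}$, and a path enters this quadrant at most once, so they lie on different paths. Each of those paths visits one of the $x$ nodes of the quadrant with $u+v=x+1$. Hence
$$s\ge x\ge\sum_{u\in U}\phi_u(x)+\sum_{v\in V}\psi_v(x).$$
The data are integers, so $x\ge\pi_i-B_iy_i$ for all $i$. It follows that $\phi_u(x)\ge\phi_u(\pi_i)-y_i$ for $i\in I_p$, and $\psi_v(x)\ge\psi_v(\pi_j)-y_j$ for $j\in I_q$. This proves (8).

*Completeness.* The convex hull of a mixed-integer set defined by rational linear inequalities is a polyhedron (Meyer [11]). It is therefore enough to show that a point $(\bar s,\bar y)$ satisfying all inequalities (8) satisfies every valid inequality $a_0s+\sum_ia_iy_i\ge\beta$ with nonzero left-hand side.

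Increasing any $y_i$ by one preserves membership in $Q$. So does adding $pq$ to $s$ while subtracting $pq/B_i$ from every $y_i$. Thus $a_i\ge0$ and $a_0\ge\sum_ia_i/B_i$. In particular $a_0>0$, and we may take $a_0=1$.

Define nondecreasing functions on $\mathbb Z$ by
$$f(x)=\sum_{i\in I_p}a_i\Big\lfloor\frac{x-\pi_i}{p}\Big\rfloor,\qquad g(x)=\sum_{i\in I_q}a_i\Big\lfloor\frac{x-\pi_i}{q}\Big\rfloor .$$
With $\alpha=\sum_{i\in I_p}a_i$ and $\alpha'=\sum_{i\in I_q}a_i$, we have $f(x+p)=f(x)+\alpha$ and $g(x+q)=g(x)+\alpha'$. Validity at the points of $Q$ with $s=x$ and $y_i=-\lfloor(x-\pi_i)/B_i\rfloor$ gives
$$f(x)+g(x)\le x-\beta\qquad\text{for all integers } x\ge0. \tag{9}$$

*Step 1: a height function.* For $(u,v)\in\mathbb Z^2$, let
$$H(u,v)=\sup_{k,x\in\mathbb Z}\big\{g(x)-k\alpha-\max(0,\ u-kp,\ x-v)\big\}.$$
We claim that
$$H(0,v)\ge g(v),\qquad H(u,0)\le-f(u)-\beta. \tag{10}$$
The first inequality follows by taking $k=0$ and $x=v$. For the second, fix $k$ and $x$, and put $z=\max(0,u-kp,x)$. Then $g(x)\le g(z)$ and $f(u)-k\alpha=f(u-kp)\le f(z)$. By (9),
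$$g(x)-k\alpha-z\le g(z)+f(z)-z-f(u)\le-\beta-f(u),$$
which proves the claim.

Changing $v$ by one changes each term of the supremum by at most one, so $H$ is finite everywhere. Comparing terms gives
$$H(u,v-1)\le H(u,v)\le H(u-1,v)\le H(u,v-1)+1. \tag{11}$$
Substituting $k+1$ for $k$, or $x+q$ for $x$, gives
$$H(u+p,v)=H(u,v)-\alpha,\qquad H(u,v+q)=H(u,v)+\alpha'. \tag{12}$$

*Step 2: a circulation.* Put flow $H(u-1,v)-H(u,v)$ on the vertical arc leaving $(u,v)$, and flow $H(u,v)-H(u,v-1)$ on the horizontal arc leaving $(u,v)$. By (12), these flows are well defined on $D$. By (11), they are nonnegative.

The inflow and the outflow at $(u,v)$ both equal $H(u-1,v)-H(u,v-1)$, which is at most one. By the integrality of circulation polytopes with integer node capacities (see [14]), this circulation is a convex combination of incidence vectors of packings.

The flows on the arcs that define $U$ and $V$ are
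$$\xi_u=H(u-1,0)-H(u,0),\qquad\eta_v=H(0,v)-H(0,v-1).$$
Define
$$w_u=\max_{i\in I_p}\{\phi_u(\pi_i)-\bar y_i\},\qquad w'_v=\max_{j\in I_q}\{\psi_v(\pi_j)-\bar y_j\}.$$
For each packing in the convex combination, apply (8) with the maps that attain these maxima. Averaging gives
$$\bar s\ge\sum_{u=1}^p\xi_uw_u+\sum_{v=1}^q\eta_vw'_v . \tag{13}$$

Furthermore, for every $x\in\mathbb Z$,
$$\begin{aligned}\sum_u\xi_u\phi_u(x)&=H(0,0)-H(x,0)\ \ge\ H(0,0)+\beta+f(x),\\ \sum_v\eta_v\psi_v(x)&=H(0,x)-H(0,0)\ \ge\ g(x)-H(0,0).\end{aligned} \tag{14}$$
In each equation, the two sides vanish at $x=0$ and have the same increments. The inequalities follow from (10).

*Step 3: rounding.* For $\omega\in[0,1)$, let
$$y_i(\omega)=\lfloor\bar y_i+\omega\rfloor,\qquad x(\omega)=\max_{i\in I_p}\{\pi_i-p\,y_i(\omega)\}.$$
Then
$$\phi_u(x(\omega))=\max_{i\in I_p}\{\phi_u(\pi_i)-y_i(\omega)\}=\lceil w_u-\omega\rceil,\qquad f(x(\omega))\ge-\sum_{i\in I_p}a_iy_i(\omega).$$
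The integrals over $[0,1)$ of $\lceil w_u-\omega\rceil$ and $y_i(\omega)$ are $w_u$ and $\bar y_i$. Substituting $x(\omega)$ in the first line of (14) and integrating therefore yields
$$\sum_u\xi_uw_u\ge H(0,0)+\beta-\sum_{i\in I_p}a_i\bar y_i .$$
The same argument for $I_q$, using the second line of (14), yields
$$\sum_v\eta_vw'_v\ge-H(0,0)-\sum_{i\in I_q}a_i\bar y_i .$$
Adding these and using (13), we obtain $\bar s+\sum_ia_i\bar y_i\ge\beta$. ∎

The theorem has two immediate consequences for two capacities and integer data. First, every facet inequality has integer coefficients when the coefficient of $s$ is one. Second, a most violated inequality (8) is given by a maximum-weight packing, with weights $w_u$ and $w'_v$ on the arcs that define $U$ and $V$ and weight zero elsewhere. This is a circulation problem on $pq$ nodes, so the method is only pseudo-polynomial.

**Example 6.2** Take the rows $s+2y_1\ge1$ and $s+3y_2\ge0$. The cycle
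$$(1,3)\to(1,1)\to(2,1)\to(2,2)\to(1,2)\to(1,3)$$
has $U=\{1\}$ and $V=\{2\}$, and gives $s\ge1-y_1-y_2$. This cuts off the point $(1;0,-\tfrac13)$, which satisfies every inequality (2) by the proof of Proposition 5.1.

## 7 Conclusion.

The convex hull theorem of Günlük and Pochet extends to any number of divisible capacities. The facets are exactly the inequalities of admissible vectors, their maximum number is $N(m)$, and they can be separated in $O(m^2)$ operations. For two arbitrary capacities and rational data, packings of cycles in a toroidal grid give a complete description.

Several questions remain. We have not determined which of the inequalities (8) define facets. We give no description for three or more capacities that are not divisible, or for unequal capacities with lower bounds on $y$. The computational value of the new inequalities has not been tested.

## References

[1] M. Blum, R.W. Floyd, V. Pratt, R.L. Rivest and R.E. Tarjan, "Time Bounds for Selection", *Journal of Computer and System Sciences* 7 (1973), 448-461.

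[2] M. Conforti, M. Di Summa and L.A. Wolsey, "The Mixing Set with Divisible Capacities", *Proceedings of IPCO 2008*, LNCS 5035, 435-449.

[3] M. Conforti and G. Zambelli, "The Mixing Set with Divisible Capacities: A Simple Approach", *Operations Research Letters* 37 (2009), 379-383.

[4] M. Constantino, A.J. Miller and M. Van Vyve, "Mixing MIR Inequalities with Two Divisible Coefficients", *Mathematical Programming* 123 (2010), 451-483.

[5] M.A. Deppert and K. Jansen, "The Power of Duality: Response Time Analysis meets Integer Programming", arXiv:2210.02361 (2022).

[6] F. Eisenbrand and T. Rothvoß, "New Hardness Results for Diophantine Approximation", *Proceedings of APPROX 2009*, LNCS 5687, 98-110.

[7] I.R. de Farias Jr. and M. Zhao, "The Mixing-MIR Set with Two Nondivisible Coefficients", manuscript.

[8] O. Günlük and Y. Pochet, "Mixing Mixed-Integer Inequalities", CORE Discussion Paper 9811 (1998); *Mathematical Programming* 90 (2001), 429-457. Theorem numbers refer to the discussion paper.

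[9] C.L. Liu and J.W. Layland, "Scheduling Algorithms for Multiprogramming in a Hard-Real-Time Environment", *Journal of the ACM* 20 (1973), 46-61.

[10] E.J. McShane, "Extension of Range of Functions", *Bulletin of the AMS* 40 (1934), 837-842.

[11] R.R. Meyer, "On the Existence of Optimal Solutions to Integer and Mixed-Integer Programming Problems", *Mathematical Programming* 7 (1974), 223-235.

[12] G.L. Nemhauser and L.A. Wolsey, "A Recursive Procedure to Generate All Cuts for 0-1 Mixed Integer Programs", *Mathematical Programming* 46 (1990), 379-390.

[13] Y. Pochet and L.A. Wolsey, "Polyhedra for Lot-Sizing with Wagner-Whitin Costs", *Mathematical Programming* 67 (1994), 297-323.

[14] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer (2003).

[15] R.P. Stanley, *Enumerative Combinatorics*, Volume 2, Cambridge University Press (1999).

[16] W.P. Thurston, "Conway's Tiling Groups", *American Mathematical Monthly* 97 (1990), 757-773.

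[17] M. Zhao and I.R. de Farias Jr., "The Mixing-MIR Set with Divisible Capacities", *Mathematical Programming* 115 (2008), 73-103.

[18] Article on the mixing set with two integer coefficients and a free continuous variable, *Mathematical Programming*, doi:10.1007/s10107-011-0448-0.

## Appendix: Proof of Theorem 4.5

*Upper bound.* Let $d$ be admissible, and put $d_0=B_0$. Let $r\ge0$ be the largest index with $d_r=B_r$. Then $W_r=\mathbb R$, so $E_r=\{r\}$ and $A_i=\emptyset$ for $i<r$, whatever the values of $d_1,\dots,d_{r-1}$. Setting those values to zero changes neither admissibility nor the inequality. Call the resulting vector *reduced*.

For a reduced vector, let $J=\{j_0<j_1<\dots<j_k\}$ consist of $j_0=r$ and the indices $i>r$ with $d_i>0$. Put $n_t=|E_{j_t}|$. By (4), $E_i=E_{i-1}$ whenever $d_i=0$. So for $i=j_t$ with $t\ge1$, the value $d_i$ is one of the numbers $\rho_i(\pi_j)$ with $j\in E_{j_{t-1}}$, and
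$$n_t=1+\big|\{j\in E_{j_{t-1}}:\rho_i(\pi_j)\ge d_i\}\big| .$$
Consequently,
$$n_0=1,\qquad2\le n_t\le n_{t-1}+1\quad(1\le t\le k). \tag{15}$$
Given the earlier coordinates, different values of $d_i$ give different values of $n_t$. Thus $J$ and $(n_1,\dots,n_k)$ determine $d$.

The substitution $a_t=n_t-2$ turns (15) into $a_1=0$ and $0\le a_{t+1}\le a_t+1$. There are $c_k$ such sequences of length $k$ (see [15, Exercise 6.19]). There are $\binom{m+1}{k+1}$ choices of $J\subseteq\{0,\dots,m\}$. The bound now follows from Theorem 4.4.

*Sharpness.* Let
$$B_i=(m+2)^{m+1-i},\qquad L_i=\frac{B_i-1}{m+1}=\sum_{l=0}^{m-i}(m+2)^l,\qquad\pi_i=iL_1\qquad(i\in\mathcal I),$$
and put $B_{m+1}=1$. We have $L_1\equiv L_i\pmod{B_i}$ and $mL_i<B_i$. Hence
$$\rho_i(\pi_j)=(i-j)L_i\qquad\text{for }0\le j<i .$$
These numbers are distinct and positive. So every choice of $J$, together with every sequence satisfying (15), comes from a reduced vector. There are therefore exactly $N(m)$ reduced vectors.

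Since $L_i\ge B_{i+1}$ and $B_i-mL_i=L_i+1$, any two admissible values of $d_i$ differ by at least $B_{i+1}$. In particular, an admissible value $d_i<B_i$ satisfies $B_i-d_i\ge B_{i+1}$.

Let $d\ne d'$ be reduced, and let $i$ be the largest index at which they differ. For $k>i$ we have $d_k=d'_k<B_k$, since otherwise $d_i=d'_i=0$. The sets $F_k$ of Subsection 4.3, for $k\ge i$, are common to both vectors, and $F_k$ is $B_{k+1}$-periodic.

These sets have positive measure. This is clear for $F_m=\mathbb R$. For $k>i$, the complement of $W_k$ contains an interval of length $B_{k+1}$, which is a full period of $F_k$. So if $F_k$ has positive measure, then so does $F_{k-1}=F_k\setminus W_k$.

Finally, $\delta_i$ is the measure of $F_i\cap(\pi_i-d_i,\pi_i]$, and $|d_i-d'_i|\ge B_{i+1}$. The two vectors therefore give different values of $\delta_i$. Their inequalities both have coefficient one on $s$, so they define different facets. ∎
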